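# Budgeted D-optimal design with two-response experiments: constant efficiency at a near-exact budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouhtou, Gaubert and Sagnol model the deployment of network monitors as the choice of priced multiresponse experiments under a budget. Their approximation guarantee covers Kiefer's criteria $\Phi_p$ with $p>0$, which do not force the unknowns to be identifiable. We treat the range $p\le 0$.

Suppose that each experiment has at most two responses, with arbitrary costs and arbitrary prior information. We give a randomized polynomial-time algorithm that exceeds the budget by at most three times the largest cost, and whose D-efficiency is at least an absolute constant. For each fixed $\varepsilon>0$, the excess can be replaced by a factor $1+\varepsilon$, with the same constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such scheme exists with three responses, nor for any $p<0$ with a single response.

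The main tool is an exchange theorem for bases made of pairs of vectors. Once two unpaired vectors are allowed, the best log-volume reaches its concave envelope in the budget, up to a constant per dimension.

**Keywords:** Experimental design, D-optimality, Budget constraints, Matroid parity, Pfaffians.

## 1. INTRODUCTION

### 1.1 Background

An operator wants to estimate $m$ traffic volumes. Link counts give some linear combinations of them for free, and each monitor that the operator pays for gives a block of further combinations. Bouhtou, Gaubert and Sagnol [7] cast the choice of monitors as an experimental design problem. They ask for the most informative design within a budget, and for the cheapest design that reaches a prescribed quality.

The simplest measure of quality is the rank of the information matrix. As [7] points out, a design of full rank can still be very sensitive to noise. The D-criterion $\det^{1/m}$ accounts for both issues, since it is positive only for identifiable designs and it measures the volume of the confidence ellipsoids. It lies outside the range covered by the guarantee of [7].

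### 1.2 Identifiability, conditioning and cost

We ask when the determinant can be approximated while spending essentially no more than the budget. With three responses per experiment, identifiability alone contains three-dimensional matching. With two responses it is a matroid parity problem, which is tractable but has no known efficient convex description. One could sell the two responses separately and use single-response methods, but this may double the cost.

We prove that, for two responses, an excess of three times the largest cost suffices for a randomized polynomial-time algorithm to reach constant D-efficiency. Together with two simple reductions, this determines, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, when constant efficiency is attainable at $1+\varepsilon$ times the budget for every fixed $\varepsilon>0$:

| | one or two responses | three or more |
|---|---|---|
| $0<p\le1$ | yes [7] | yes [7] |
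| $p=0$ | **yes** (Corollary 2.2) | no (Theorem 3.1) |
| $p<0$ | no (Theorem 3.1) | no (Theorem 3.1) |

Section 2 states the problems and the main theorem. Section 3 contains the reductions and the exchange theorem, and Section 4 gives the algorithm.

### 1.3 Related Work

Bouhtou, Gaubert and Sagnol [7] showed that $\operatorname{trace}M^p$ is submodular for $0<p\le1$. With Sviridenko's algorithm [22], this gives efficiency $(1-1/e)^{1/p}$. Sagnol [18] analyzed rounding in the same range, and observed that set cover prevents any approximation for $p\le0$ when the number of responses is unrestricted.

Nikolov [14] and Singh and Xie [20] obtained constant D-efficiency for single-response experiments with unit costs. Allen-Zhu, Li, Singh and Wang [1], and Lau and Zhou [11] for knapsack constraints, obtained efficiency close to one when the budget buys many more than $m$ experiments.

Bansal and Xu [3] and Sun and Vondrák [21] recently gave constant-efficiency algorithms under partition constraints. Bansal, Li, Singh and Xu [2] treated all matroids. These results concern single responses. Bansal and Xu [4] also proved that A- and E-design are inapproximable under partition constraints.

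Lovász [12, 13] solved linear matroid parity, and Iwata and Kobayashi [10] solved its weighted version. These algorithms distinguish zero from nonzero determinants, without controlling their size. Berger, Bonifaci, Grandoni and Schäfer [6], following Ravi and Goemans [17], added a budget to matching and to matroid intersection by patching two Lagrangian solutions.

We follow the plan of [6]. Their patching works along alternating cycles, and we replace it by an argument on the roots of a Pfaffian that also preserves volume. The other borrowed ideas are:

- random Pfaffians [5, 12] and interpolation in the cost [8];
- rounding a multiaffine polynomial from a random point [9], with heavy-tailed coordinates as in [21];
- the multiplicative algorithm of Silvey, Titterington and Torsney [19];
- conditional expectations of determinants [20].

Our Lemma 4.4(a) is close in spirit to the entropy bound for perfect matchings of [15]. We know of no published guarantee of the kind in Theorem 2.1 for two responses.

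## 2. EXPERIMENTAL DESIGN BACKGROUND AND PROBLEM STATEMENT

The input consists of rational matrices $A,A^{(1)},\dots,A^{(s)}$ with $m$ columns, and rational costs $c_k\ge0$ with maximum $c_{\max}$. The matrix $A$ describes the free observations and is arbitrary. Each $A^{(k)}$ has at most $r$ rows, called *responses*.

A *design* is a set $S\subseteq[s]=\{1,\dots,s\}$. Its cost is $c(S)=\sum_{k\in S}c_k$, and its information matrix is

$$M_F(S)=A^TA+\sum_{k\in S}M_k,\qquad M_k=A^{(k)T}A^{(k)}.$$

Kiefer's criteria are $\Phi_p(M)=(\frac1m\operatorname{trace}M^p)^{1/p}$, with the limits $\Phi_0=\det^{1/m}$ and $\Phi_{-\infty}=\lambda_{\min}$. For $p\le0$ they vanish on singular matrices. The two problems of [7] are

$$\max\{\Phi_p(M_F(S)) : c(S)\le B\}, \tag{1}$$

$$\min\{c(S) : \Phi_p(M_F(S))\ge\gamma\}. \tag{2}$$

The *efficiency* of a design is its value divided by the optimum of (1).

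Put $f(S)=\log\det M_F(S)$. Let $V^*$ be the largest value of $\mathbb Ef(S)$ over random designs with $\mathbb E c(S)\le B$. This is the concave envelope of the optimal log-determinant as a function of the budget. Throughout, $O(m)$ hides an absolute constant.

**THEOREM 2.1.** *Let $r\le2$. There is a randomized polynomial-time algorithm which, with probability at least $2/3$, returns a design $S$ such that*

$$c(S)\le B+3c_{\max},\qquad f(S)\ge V^*-O(m).$$

**COROLLARY 2.2.** *There is an absolute constant $\kappa>0$ such that, for $r\le2$, $p=0$ and each fixed $\varepsilon>0$, the following can be found in randomized polynomial time:*

*(a) a design of cost at most $(1+\varepsilon)B$ and efficiency at least $\kappa$;*

*(b) if (2) is feasible, a design with $\Phi_0\ge\kappa\gamma$ whose cost is at most $1+\varepsilon$ times the optimum of (2);*

*(c) if the costs are integers given in unary and some design has full rank, a full-rank design of exactly minimum cost, whose value is at least $\kappa$ times that of every other such design.*

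## 3. HARDNESS AND EXCHANGE RESULTS

### 3.1 Non-concavity in the budget

The value $V^*$ cannot be approached without some excess.

**Example.** Let $m=2n$ with $n$ even, and let $A=0$. Experiment $k\in[m]$ observes the coordinates $k$ and $k+1$ modulo $m$. Odd experiments have gain $1$ and cost $m$. Even experiments have a large gain $T$ and cost $m+1$. Take $B=nm+n/2$.

The only affordable design of full rank consists of the odd experiments, and it has $f=0$. A fair coin toss between the odd and the even experiments shows that $V^*\ge m\log T$. This value is recovered with one more experiment, by taking $2,4,\dots,n$ together with $n+1,n+3,\dots,m-1$ and $1$.

Theorem 3.3 shows that a similar repair exists for arbitrary vectors.

### 3.2 Hardness of the other cases

**THEOREM 3.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is $\varepsilon_0>0$ such that no randomized polynomial-time algorithm attains cost at most $(1+\varepsilon_0)B$ and a positive constant efficiency, even for unit costs, when (i) $r=3$ and $p\le0$, or (ii) $r=1$ and $p<0$.*

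PROOF. Petrank [16] showed that the following is NP-hard for some $\eta>0$: given triples on $m=3n$ elements, distinguish the case where $n$ of them are disjoint from the case where every disjoint family has fewer than $(1-\eta)n$ members.

Put $\varepsilon_0=\eta/2$ and $B=n$. List the triples of a cover of size at most $(1+\varepsilon_0)n$. If $t$ of them bring three new elements, then $3n\le t+2(1+\varepsilon_0)n$, so $t\ge(1-\eta)n$. These $t$ triples are disjoint, so the second case has no such cover. It remains to make every design of constant efficiency a cover in the first case.

For (i), let $A=0$ and let each triple observe its three coordinates.

For (ii), let $u$ be the all-ones vector, $A=\mathrm{Id}-uu^T/m$ and $D=uu^T/m+2^mA$. A triple with incidence vector $v$ gets the row $(Dv)^T$. The rows of a perfect matching sum to $u^T$, so Cauchy–Schwarz gives $M_F\succeq A+uu^T/n\succeq \mathrm{Id}$. If a design misses element $j$, then $z=D^{-1}e_j$ satisfies $\|z\|^2\ge1/m$ and $z^TM_Fz\le4^{-m}$. Hence $\Phi_p\le m^{1/|p|}\lambda_{\min}\le m^{1+1/|p|}4^{-m}$. $\square$

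### 3.3 Lines and Pfaffians

A *line* is a pair $(a_i,b_i)$ of vectors of $\mathbb C^{2m}$. For a set $I$ of $m$ lines, let $d_I$ be the determinant of its $2m$ vectors. We call $I$ a *parity basis* if $d_I\ne0$.

Put $K_i=a_ib_i^T-b_ia_i^T$ and $K(y)=\sum_iy_iK_i$. With $y^I=\prod_{i\in I}y_i$, the Pfaffian expands as [12]

$$P(y):=\operatorname{Pf}K(y)=\sum_{|I|=m}d_Iy^I. \tag{3}$$

All Gaussian variables below are complex, centered and rotation invariant.

**LEMMA 3.2.** *Let $Q(y)=\sum_Iq_Iy^I$ be multiaffine and homogeneous of degree $n$.*

*(a) Let the $y_i$ be independent Gaussians of variances $X_i$, and let $0<\nu<2$. For every $I$,*
$$\mathbb E|Q(y)|^{-\nu}\le C_\nu^{\,n}\,(|q_I|^2X^I)^{-\nu/2},$$
*where $C_\nu$ depends only on $\nu$, and $C_1\le2$.*

*(b) Given any $y$ and the means to evaluate $Q$, one finds in polynomial time a set $I$ with $|q_I|\ge|Q(y)|/\prod_i(1+|y_i|)$.*

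PROOF. (a) A disc of given radius has the largest Gaussian measure when it is centered. Therefore $\mathbb E|\alpha+\beta y_i|^{-\nu}\le C_\nu(|\beta|^2X_i)^{-\nu/2}$, where $C_\nu=\mathbb E|g|^{-\nu}$ for a standard Gaussian $g$. Condition on the variables outside $I$ and integrate those of $I$ one at a time. By homogeneity, the coefficient left at the end is $q_I$.

(b) Write $Q=Q_0+y_1Q_1$. One of $|Q_0(y)|$ and $|Q_1(y)|$ is at least $|Q(y)|/(1+|y_1|)$. Keep that polynomial and go on to $y_2$. To evaluate a polynomial met in this process, set the discarded variables to zero and the differentiated ones to a common indeterminate, then interpolate the top coefficient. $\square$

### 3.4 An exchange theorem that preserves volume

Give the lines integer costs, and fix an integer $j\ge0$. A basis of $\mathbb C^{2m}$ is *$j$-admissible* if it is one of the following:

- a parity basis of cost at most $j$;
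- a set of $m-1$ lines of total cost at most $j$, together with two further vectors taken from the lines.

**THEOREM 3.3.** *Consider at most $2m$ lines with integer costs $c_i\in[0,m]$. Let $\delta$ be the largest modulus of the determinant of a $j$-admissible basis.*

*(a) Let $I_1,I_2$ be parity bases with $c(I_1)\le j<c(I_2)$, and let $\theta\in[0,1]$ satisfy $\theta c(I_1)+(1-\theta)c(I_2)=j+1$. Then*
$$\delta\ge e^{-O(m)}|d_{I_1}|^\theta|d_{I_2}|^{1-\theta}.$$

*(b) If a $j$-admissible basis exists, one with $|\det|\ge e^{-O(m)}\delta$ can be found in randomized polynomial time.*

PROOF. We mark the cost by a variable $t$. If $\delta$ were too small, the low-degree part of the Pfaffian would be nearly proportional to the whole Pfaffian on a circle, which is impossible.

Fix $y$, to be chosen in Step 3, and put

$$K_t=\sum_it^{c_i}y_iK_i,\qquad F(t)=\operatorname{Pf}K_t=\sum_lF_lt^l,\qquad \Lambda=\prod_i(1+|y_i|).$$

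We assume $F\not\equiv0$. Its degree is at most $m^2$. For vectors $a,b$ of the lines, put

$$R_{ab}(t)=\sum_{|I|=m-1}\det(a,b,I)\,y^It^{c(I)}.$$

By (3), this is the derivative of the Pfaffian at $K_t$ in the direction $ab^T-ba^T$. Hence $R_{ab}(t)=-F(t)\,a^TK_t^{-1}b$ when $F(t)\neq0$. By the definition of $\delta$, all coefficients of degree at most $j$ of $F$ and of the $R_{ab}$ have modulus at most $\delta\Lambda$.

*Step 1: dividing by a root.* Let $F(\tau)=0$ and $G(t)=F(t)/(t-\tau)=\sum_lG_lt^l$. Coefficients of negative index are zero. We claim that

$$|G_j|\le5m^2\Lambda^2\delta. \tag{4}$$

Take $u\ne0$ with $K_\tau u=0$. When $F(t)\ne0$ we have $u=K_t^{-1}(K_t-K_\tau)u$. Multiplying by $G(t)a^T$ gives the polynomial identity

$$G(t)\,a^Tu=\sum_iy_i\,\frac{t^{c_i}-\tau^{c_i}}{t-\tau}\,\Big(R_{ab_i}(t)\,a_i^Tu-R_{aa_i}(t)\,b_i^Tu\Big). \tag{5}$$

Let $\mu=\max(1,|\tau|)$. Choose a line $i$ of positive cost and a vector $a$ of it so as to maximize $\mu^{c_i-1}|a^Tu|$, and put $n=c_i-1$. The maximum is positive, since otherwise $K_tu=K_\tau u=0$ for all $t$.

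For each line $i$, the fraction in (5) has at most $m$ coefficients, each of modulus at most $\mu^{c_i-1}$. Comparing coefficients and dividing by $|a^Tu|$, we get

$$|G_l|\le4m^2\Lambda^2\delta\,\mu^{n}\qquad(l\le j).$$

If $|\tau|\le1$, this proves (4). Otherwise, we apply $G_l=(G_{l-1}-F_l)/\tau$ a total of $n$ times. This gives $|G_j|\le|\tau|^{-n}|G_{j-n}|+n\delta\Lambda$, and (4) follows again.

*Step 2: a Wronskian identity.* Let $F_-=\sum_{l\le j}F_lt^l$, and let $G_{<j}$ be the part of $G$ of degree less than $j$. Direct expansion gives

$$(t-\tau)G_{<j}=F_-+\tau G_jt^j.$$

Multiply by $G$ and sum over the roots $\tau$, with multiplicities. The polynomials $G=G^\tau$ sum to $F'$, and their truncations sum to $F_-'$. Thus

$$FF_-'-F'F_-=t^j\sum_\tau G^\tau_j\;\tau\,G^\tau(t). \tag{6}$$

Fix $\rho>0$. Put $\Theta=\sum_l|F_l|\rho^l$ and $\eta=\min_{|t|=\rho}|F(t)|$, and suppose that $\eta>0$.

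For every root and every $l$ we have $|G_l|\rho^{l+1}\le\Theta$. This follows from $G_l=\sum_{h>l}F_h\tau^{h-l-1}$ when $|\tau|\le\rho$, and from $G_l=-\sum_{h\le l}F_h\tau^{h-l-1}$ when $|\tau|>\rho$. So on the circle $|t|=\rho$,

$$|\tau G(t)|=|tG(t)-F(t)|\le(m^2+1)\Theta.$$

By (4) and (6), the derivative of $F_-/F$ with respect to the angle is at most $10m^6\Lambda^2\delta\rho^{j+1}\Theta\eta^{-2}$ in modulus. With $z_0=F_-(\rho)/F(\rho)$, we conclude that

$$|F_--z_0F|\le40m^6\Lambda^2\delta\rho^{j+1}(\Theta/\eta)^2$$

on the circle. The coefficients of $F_--z_0F$ are $(1-z_0)F_l$ for $l\le j$ and $-z_0F_h$ for $h>j$. One of $|z_0|$ and $|1-z_0|$ is at least $1/2$. Cauchy's estimate therefore gives, for all $l\le j<h$,

$$\min(|F_l|\rho^l,|F_h|\rho^h)\le80m^6\Lambda^2\delta\rho^{j+1}(\Theta/\eta)^2. \tag{7}$$

*Step 3: the choice of $\rho$ and $y$.* Let $H=\max_I|d_I|\rho^{c(I)}$. For small $\rho$ the maximum is attained at a cost at most $j$, and for large $\rho$ at a cost above $j$. By continuity, we can choose $\rho$ so that it is attained both at a cost $l\le j$ and at a cost $h>j$.

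Let $y$ be standard Gaussian. Then $\mathbb E\Lambda\le4^m$. By Lemma 3.2(a), each of

$$(|F_l|\rho^l/H)^{-3/2},\qquad(|F_h|\rho^h/H)^{-3/2},\qquad\int_0^{2\pi}\big(|F(\rho e^{i\phi})|/H\big)^{-3/2}d\phi$$

has expectation at most $e^{O(m)}$. Fix $y$ for which these three quantities and $\Lambda$ are all at most $e^{O(m)}$. Then $\Theta\le H\Lambda\le e^{O(m)}H$.

The map $\phi\mapsto F(\rho e^{i\phi})$ is $m^2\Theta$-Lipschitz. Since the integral is finite, $\eta>0$. Moreover $|F|\le2\eta$ on an arc of angle $\eta/(m^2\Theta)$, so

$$\frac{\eta}{m^2\Theta}\,(2\eta/H)^{-3/2}\le e^{O(m)}.$$

Hence $\eta\ge e^{-O(m)}H$, and (7) becomes $H\le e^{O(m)}\delta\rho^{j+1}$. On the other hand $H\ge\rho^{j+1}|d_{I_1}|^\theta|d_{I_2}|^{1-\theta}$. This proves (a).

For (b), truncate $F$ and each $R_{ab}$ to degree $j$, and set $t=1$. This gives polynomially many homogeneous multiaffine polynomials in $y$, which can be evaluated by interpolation. Their nonzero coefficients are the determinants of the admissible bases. Take the one, $Q$, that has a coefficient of modulus $\delta$.

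For a standard Gaussian $y$, Lemma 3.2(a) and Markov's inequality give $|Q(y)|\ge e^{-O(m)}\delta\Lambda$ with probability at least $1/2$. Apply Lemma 3.2(b) to all the polynomials, repeat, and keep the best basis. $\square$

## 4. RESOLUTION OF THE PROBLEM

We first replace the budget by a price, and then use Theorem 3.3 to combine two priced solutions. Finite precision is treated in the appendix.

Until Section 4.4 we assume $A^TA\succ0$. We add zero rows so that every experiment has exactly two. Let $\Gamma\ge1$ be an integer upper bound on $f([s])-f(\emptyset)$, polynomial in the input length.

### 4.1 Prices and encoding by lines

Fix a rational $\lambda>0$, and put

$$\mathrm{OPT}_\lambda=\max_S\,\big(f(S)-\lambda c(S)\big).$$

An experiment with $\lambda c_k>\Gamma$ belongs to no maximizer, and we discard it. An experiment is *cheap* if $\lambda c_k\le1$.

**LEMMA 4.1.** *Let $J\subseteq S$. In polynomial time, and without decreasing $f-\lambda c$, one can delete members of $J$ from $S$ until the remaining members of $J$ satisfy $\sum_k\min(\lambda c_k,1)\le2m$. Every maximizer of $f-\lambda c$ already satisfies this inequality.*

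PROOF. The numbers $\ell_k=\operatorname{trace}(M_F(S)^{-1}M_k)$, $k\in S$, sum to at most $m$. Suppose that $\min(\lambda c_k,1)>2\ell_k$. Then deleting $k$ multiplies the determinant by at least $1-\ell_k\ge e^{-2\ell_k}$, so it strictly increases $f-\lambda c$. Repeat while some $k\in J$ qualifies. $\square$

A maximizer thus has at most $2m$ experiments that are not cheap. It may have very many cheap ones, and we give their rows fractional weights.

Let $\mathcal V$ be the list of the rows of $A$ and of the cheap experiments. Put $\pi_v=0$ for a row of $A$, and $\pi_v=\lambda c_k$ for a row of experiment $k$. For $x\in(0,1]^{\mathcal V}$, let

$$M(x)=\sum_{v\in\mathcal V}x_vvv^T\succ0.$$

Write $\mathbb C^{2m}=\mathbb C^m\oplus\mathbb C^m$. Rows are placed in the first summand, and $e_1,\dots,e_m$ is the canonical basis of the second. The *main lines* are:

- the pair of rows of experiment $k$, with cost $c_k$;
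- the pairs $(v,e_l)$, for $v$ a row of experiment $k$, with cost $c_k$;
- the pairs $(e_l,e_h)$ with $l<h$, with cost $0$.

We also use *sketch lines* $(\xi,e_l)$ of cost $0$, where the vectors $\xi\in\mathbb C^m$ stand in for $M(x)$. The *load* of a family of sketch lines is $\sigma=\sum_\xi\xi^*M(x)^{-1}\xi$.

**LEMMA 4.2.** *Assume $\sum_v\pi_vx_v\le6m$. Consider a basis of $\mathbb C^{2m}$ of determinant $d$, made of vectors of main lines and of sketch lines of load $\sigma$. Let $S$ be the set of experiments whose rows it takes from main lines. One can compute in polynomial time a design $J$ with*

$$\lambda c(J)\le2m,\qquad f(S\cup J)\ge\log|d|^2-\sigma-O(m).$$

PROOF. The basis consists of $e_1,\dots,e_m$ and $m$ distinct vectors of the first summand. Put $Y=M(x)+\sum_{k\in S}M_k$. By Cauchy–Binet,

$$|d|^2\le\det\Big(Y+\sum\xi\xi^*\Big)\le\det Y\,\exp\Big(\sum\xi^*Y^{-1}\xi\Big)\le e^\sigma\det Y.$$

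Let $Q(x)=\det(M_F(S)+\sum_vx_vvv^T)$, where $v$ now ranges over the rows of the cheap experiments outside $S$. Then $\det Y\le2^mQ(x)$. The polynomial $Q$ is multiaffine, has degree at most $m$, and has nonnegative coefficients.

Put $\theta_v=1/(1+2\pi_v)\in[1/3,e^{-\pi_v}]$ and $n_v=1-x_v+x_v\theta_v$. Then $1\ge n_v\ge\theta_v^{x_v}\ge e^{-2\pi_vx_v}$. Let $W$ contain each $v$ independently with probability $x_v$. Expanding $Q$ gives

$$\mathbb E\big[Q(\mathbf 1_W)\,\theta^W\big]=Q\big((x_v\theta_v/n_v)_v\big)\prod_vn_v\ge3^{-m}e^{-12m}Q(x).$$

The same formula computes the conditional expectations. So we can find a set $W$ that reaches at least this mean.

The set $J$ of experiments owning a row of $W$ satisfies $f(S\cup J)-\lambda c(J)\ge\log Q(x)-O(m)$. Prune $J$ by Lemma 4.1. Its members are cheap, so afterwards $\lambda c(J)\le2m$. $\square$

In particular, a parity basis $I$ of main and sketch lines yields a design $S'=S\cup J$ with

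$$\mathrm{OPT}_\lambda\ge f(S')-\lambda c(S')\ge\log|d_I|^2-\lambda c(I)-\sigma-O(m). \tag{8}$$

### 4.2 Leverage scores for lines

In this subsection we take any $N$ lines with $P\not\equiv0$. Given variances $X_i>0$, let the $y_i$ be independent Gaussians with these variances. Let $g$ be an independent standard Gaussian vector in $\mathbb C^{2m}$, and put

$$z=K(y)^{-1}g.$$

Let $D(z)$ be the matrix with columns $K_iz$. With $+$ denoting the pseudoinverse, the *score* of line $i$ is

$$\psi_i=\psi_i(X,z)=(K_iz)^*\big(D(z)\operatorname{diag}(X)D(z)^*\big)^+(K_iz).$$

The numbers $X_i\psi_i$ are the diagonal entries of an orthogonal projector of rank at most $2m$. Hence

$$0\le X_i\psi_i\le1,\qquad\sum_iX_i\psi_i\le2m. \tag{9}$$

The scores control the effect of raising the variances. We write $\mathbb E_X$ for the expectation at variances $X$. The next lemma is proved in the appendix.

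**LEMMA 4.3.** *For $u\in\mathbb R_{\ge0}^N$, every measurable $\varphi\ge0$ and $\nu\in\{0,1\}$,*

$$\mathbb E_{X+u}\big[\varphi(z)|P(y)|^{-\nu}\big]\ge\mathbb E_X\Big[\varphi(z)|P(y)|^{-\nu}\prod_i\big(1+u_i\psi_i(X,z)\big)^{-1}\Big].$$

We now let some variances be random. Each $X_i$ is either a positive constant or equal to $(\alpha_i/U_i)^4$, where $\alpha_i>0$ and the $U_i$ are independent and uniform on $(0,1)$. In the second case we call line $i$ *heavy-tailed*.

**LEMMA 4.4.** *(a) For every parity basis $I$,*
$$\mathbb E\log|P(y)|^2\ge\log|d_I|^2-4\sum_{i\in I}\log\mathbb E\psi_i^{1/4}-10m.$$

*(b) For a heavy-tailed line, $\alpha_i\,\mathbb E\psi_i^{1/4}\le5\,\mathbb E[X_i\psi_i]$.*

*(c) For a heavy-tailed line, $\mathbb E\log(1+|y_i|)\le4\alpha_i$.*

PROOF. (c) The variable $\alpha_i/U_i$ has density at most $\alpha_it^{-2}$. By Jensen's inequality, the expectation is at most $\alpha_i\int_0^\infty t^{-2}\log(1+t^2)\,dt\le4\alpha_i$.

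(a) By (c) and Lemma 3.2(a), $\log|P(y)|$ is integrable. The vector $z$ has a density, so $\psi_i>0$ almost surely for $i\in I$. Put $u_i=(\mathbb E\psi_i^{1/4})^{-4}$ for $i\in I$, and $u_i=0$ otherwise. Apply Lemma 4.3 and then Lemma 3.2(a), conditionally on $X$:

$$\mathbb E\Big[|P(y)|^{-1}\prod_{i\in I}(1+u_i\psi_i)^{-1}\Big]\le2^m|d_I|^{-1}\prod_{i\in I}u_i^{-1/2}.$$

Since $\log(1+t)\le4t^{1/4}$, we have $\mathbb E\log(1+u_i\psi_i)\le4$. Take logarithms and use Jensen's inequality.

(b) Condition on the other variances. Write $\mathbb E_t$ for the expectation given $X_i=t$, and put $\ell(t)=\mathbb E_t[X_i\psi_i]$. At a fixed $z$, raising $X_i$ by $u$ turns $\psi_i$ into $\psi_i/(1+u\psi_i)$, by the Sherman–Morrison formula. Lemma 4.3 with $\nu=0$ therefore gives

$$\ell(t+u)\ge\mathbb E_t\frac{(t+u)\psi_i}{(1+u\psi_i)^2}.$$

The density of $X_i$ is $\frac{\alpha_i}4t^{-5/4}$ on $[\alpha_i^4,\infty)$. For every $t$ in this range, substitute $w=u\psi_i$ and use $t\psi_i\le1$:

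$$\begin{aligned}\mathbb E\,\ell(X_i)&\ge\frac{\alpha_i}4\int_0^\infty(t+u)^{-5/4}\ell(t+u)\,du\\&\ge\frac{\alpha_i}4\,\mathbb E_t\Big[\psi_i^{1/4}\int_0^\infty\frac{dw}{(t\psi_i+w)^{1/4}(1+w)^2}\Big]\ge\frac{\alpha_i}5\,\mathbb E_t\psi_i^{1/4}.\end{aligned}$$

Average over $t$ and over the other variances. $\square$

### 4.3 A multiplicative algorithm for the priced problem

**PROPOSITION 4.5.** *In randomized polynomial time, with exponentially small failure probability, one can compute weights $x$ with $\sum_v\pi_vx_v\le3m$, sketch lines of load at most $4m$, and a parity basis $I$ of main and sketch lines such that*

$$\log|d_I|^2-\lambda c(I)\ge\mathrm{OPT}_\lambda-O(m).$$

PROOF. Multiply one vector of each main line $i$ by a rational number between $e^{-\lambda c_i/2}$ and twice that value. The determinants $\tilde d_I$ after this scaling satisfy

$$|d_I|^2e^{-\lambda c(I)}\le|\tilde d_I|^2\le4^m|d_I|^2e^{-\lambda c(I)}. \tag{10}$$

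The main lines are heavy-tailed, with parameters $\alpha_i$. Add a *background line* $(v,e_l)$ of cost $0$ and variance $x_v/m$ for each $v\in\mathcal V$ and each $l$. Let $N$ be the total number of lines, and let $P$ be the Pfaffian of this scaled family.

*The iteration.* Start with $\alpha_i=x_v=1/N$. In each round, compute rational numbers such that

$$0<\alpha_i'-\alpha_i\mathbb E\psi_i^{1/4}\le\frac1N,\qquad 0<\beta_v-\frac{x_v}m\sum_l\mathbb E\psi_{(v,e_l)}\le\frac1N.$$

By (9), the variables being averaged lie in $[0,m]$. Hoeffding's inequality shows that polynomially many samples suffice. The next round uses the parameters $\alpha_i'$ and

$$x_v'=\beta_v/(\beta_v+\pi_v).$$

By (9) and Lemma 4.4(b), every round satisfies

$$\alpha_i\le2,\quad x_v\le1,\quad\sum_i\alpha_i\le11m,\quad\sum_v\beta_v\le3m,\quad\sum_v\pi_vx_v\le3m. \tag{11}$$

We run $1+\lceil\log N\rceil$ rounds.

*Some round is good.* Let $S^*$ attain $\mathrm{OPT}_\lambda$. Draw a set $T$ of $m$ rows from $A$ and the experiments of $S^*$, with probability $\det(T)^2/\det M_F(S^*)$. Let $q_v=\Pr(v\in T)$.

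The difference $f(S^*)-\mathbb E\log\det(T)^2$ is the entropy of $T$, which is at most $\sum_vq_v\log(e/q_v)$. By Lemma 4.1, at most $4m$ rows of $S^*$ lie outside $\mathcal V$. Hence

$$\mathbb E\log\det(T)^2\ge f(S^*)-\sum_{v\in\mathcal V}q_v\log(1/q_v)-5m. \tag{12}$$

Turn $T$ into a random parity basis $I$ as follows. If $T$ contains both rows of an experiment that is not cheap, use the line formed by these rows. Match the other rows of $T$ to distinct vectors $e_l$, uniformly at random. Use background lines for rows of $\mathcal V$, and main lines otherwise. An even number of vectors $e_l$ remain, and we pair them. Then $|d_I|=|\det T|$ and $c(I)\le c(S^*)$. For a main line, put $q_i=\Pr(i\in I)$.

We average Lemma 4.4(a) over $I$. For a main line, $\mathbb E\psi_i^{1/4}\le\alpha_i'/\alpha_i$. For the background lines of $v$, Jensen's inequality gives

$$\frac1m\sum_l4\log\mathbb E\psi_{(v,e_l)}^{1/4}\le\log\frac{\beta_v}{x_v}=\log\frac{x_v'}{x_v}+\log(\beta_v+\pi_v).$$

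With (10) and (12), we obtain

$$\begin{aligned}\mathbb E\log|P(y)|^2\ge{}&\mathrm{OPT}_\lambda-15m-\sum_{v\in\mathcal V}q_v\log\frac{\beta_v+\pi_v}{q_v}\\&-4\sum_iq_i\log\frac{\alpha_i'}{\alpha_i}-\sum_{v\in\mathcal V}q_v\log\frac{x_v'}{x_v}.\end{aligned}$$

The first sum is at most $\sum_{v:\,q_v>0}(\beta_v+\pi_v)\le7m$, by (11) and Lemma 4.1. The other two telescope over the rounds, and together they subtract at most $5m\log(2N)$. So in some round,

$$\mathbb E\log|P(y)|^2\ge\mathrm{OPT}_\lambda-O(m). \tag{13}$$

*Rounding.* Draw $y$ and put $\xi_l=\sum_vy_{(v,e_l)}v$, the sum running over the background lines. Each $\xi_l$ has covariance $M(x)/m$, so the load $\sigma$ of the sketch lines $(\xi_l,e_l)$ has mean $m$.

The matrix $K(y)$ is unchanged if we replace the background lines by these $m$ sketch lines, each with coefficient $1$. Apply Lemma 3.2(b) to the new family. By (10), it returns a parity basis $I$ with

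$$\log|d_I|^2-\lambda c(I)\ge Z-O(m),\qquad Z=\log|P(y)|^2-2\sum_{i\text{ main}}\log(1+|y_i|).$$

By (8), there is an absolute constant $C$ such that $\mathrm{OPT}_\lambda+\sigma+Cm-Z$ is always nonnegative. In a round satisfying (13), its mean is $O(m)$, by Lemma 4.4(c) and (11). Markov's inequality shows that, with probability at least $1/2$, both $\sigma\le4m$ and $Z\ge\mathrm{OPT}_\lambda-O(m)$.

Draw polynomially many samples in every round, and keep the best basis among those with $\sigma\le4m$. $\square$

### 4.4 From prices to a budget

**Proof of Theorem 2.1.** If $B=0$ or $c_{\max}=0$, take all experiments of zero cost. Otherwise, assume first that $A^TA\succ0$.

*Two nearby prices.* Let $I_\lambda$ be the output of Proposition 4.5. Call $\lambda$ *high* if

$$c(I_\lambda)+4m/\lambda\le B.$$

The price $m/B$ is not high. Lemma 4.2 gives $\log|d_{I_\lambda}|^2\le f([s])+O(m)$, while $\mathrm{OPT}_\lambda\ge f(\emptyset)$. Thus $\lambda c(I_\lambda)\le\Gamma+O(m)$, and the price $(\Gamma+Cm)/B$ is high for a large absolute constant $C$.

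Bisection now yields a high price $\lambda_1$ and a price $\lambda_2$ that is not high, with

$$m/B\le\lambda_2<\lambda_1\le\lambda_2+\frac1{B+mc_{\max}}.$$

This needs no monotonicity of $\lambda\mapsto c(I_\lambda)$. Note that $\lambda_1\le2\lambda_2$.

Let $I_1,I_2$ be the two bases. Each costs at most $mc_{\max}$, and $\mathrm{OPT}_\lambda\ge V^*-\lambda B$ for every $\lambda$. Therefore

$$\log|d_{I_i}|^2\ge V^*+\lambda_2\big(c(I_i)-B\big)-O(m),\qquad i=1,2. \tag{14}$$

*The exchange.* Put $\Delta=c_{\max}/m$. Give the $2m$ lines of $I_1$ and $I_2$ the integer costs $\hat c_i=\lfloor c_i/\Delta\rfloor$, and let $j=\lfloor(B-4m/\lambda_1)/\Delta\rfloor$. Since $\lambda_1$ is high, $\hat c(I_1)\le j$. We claim that some $\theta\in[0,1]$ satisfies

$$\delta\ge e^{-O(m)}|d_{I_1}|^\theta|d_{I_2}|^{1-\theta},\qquad\theta c(I_1)+(1-\theta)c(I_2)\ge B-4m/\lambda_2.$$

If $\hat c(I_2)\le j$, then $I_2$ is admissible, and $\theta=0$ works because $\lambda_2$ is not high. Otherwise, take $\theta$ from Theorem 3.3(a). The mean cost is then at least $\Delta(j+1)>B-4m/\lambda_1$, which proves the claim.

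By (14), $\log\delta^2\ge V^*-O(m)$. Theorem 3.3(b) finds an admissible basis whose determinant $d$ satisfies $\log|d|^2\ge V^*-O(m)$.

*The design.* Every experiment that is cheap for $\lambda_1$ is cheap for $\lambda_2$. Let $x$ be the coordinatewise maximum of the two weight vectors, the first being extended by zero. At price $\lambda_2$ we have $\sum_v\pi_vx_v\le6m$, and all the sketch lines together have load at most $8m$. Lemma 4.2 gives a design $S\cup J$ with $f(S\cup J)\ge V^*-O(m)$.

The cost of this design has three parts:

- the whole lines of the basis cost at most $\Delta(j+m)\le B-4m/\lambda_1+c_{\max}$;
- the two further vectors cost at most $2c_{\max}$;
- the set $J$ costs at most $2m/\lambda_2\le4m/\lambda_1$.

The total is at most $B+3c_{\max}$.

*Singular priors.* Let $\Gamma_0$ be an integer, polynomial in the input length, that bounds $\log\det(\mathrm{Id}+M_F([s]))$ and every finite $|f(S)|$. For $0<\vartheta\le1$,

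$$\det M_F(S)\le\det(M_F(S)+\vartheta\,\mathrm{Id})\le\det M_F(S)+\vartheta e^{\Gamma_0}. \tag{15}$$

Let $Cm$ bound the loss obtained above. Append $\sqrt\vartheta\,\mathrm{Id}$ to $A$, where $\sqrt\vartheta$ is rational and $\vartheta\le\frac12e^{-2\Gamma_0-Cm}$. If $V^*$ is finite, then $V^*\ge-\Gamma_0$, and (15) shows that the output has $\det M_F\ge\frac12e^{V^*-Cm}$ in the original instance. If $V^*=-\infty$, only the cost bound is needed. $\square$

**Proof of Corollary 2.2.** (a) Let $n=\lceil3/\varepsilon\rceil$. Enumerate the affordable designs of at most $n$ experiments. For each one of size $n$, move it into $A$, deduct its cost, discard the other experiments that cost more than its cheapest member, and apply Theorem 2.1. In each such instance $c_{\max}\le B/n$. One enumerated design is optimal or consists of the $n$ most expensive members of an optimum. Return the best design found.

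(b) Apply (a), with accuracy $\varepsilon/3$, to $B=0$ and to a geometric sequence of budgets of ratio $1+\varepsilon/3$, running from the least positive cost past $c([s])$. We may assume $\varepsilon\le1$. Return the cheapest output with $\Phi_0\ge\kappa\gamma$.

(c) Proposition 4.5 and (8) give a design whose priced value is within $Cm$ of $\mathrm{OPT}_\lambda$, for an absolute constant $C$. Take $\lambda=2\Gamma_0+Cm+3$, and regularize $A$ with

$$\vartheta\le\exp\big(-2\Gamma_0-\lambda c([s])-Cm-1\big).$$

This needs polynomially many bits because the costs are unary. By (15), no singular design is within $Cm$ of the priced optimum, and the other values of $f$ change by at most $1$. The choice of $\lambda$ excludes every full-rank design whose cost is not minimal. So the output has full rank and minimum cost, and its log-determinant is within $Cm+1$ of the best at that cost. $\square$

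## 5. CONCLUSIONS AND PERSPECTIVES

For two-response experiments with arbitrary costs, constant D-efficiency can be reached in randomized polynomial time at $1+\varepsilon$ times the budget, for each fixed $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this extends neither to three responses nor to any criterion with $p<0$.

The constant $\kappa$ given by the proof is very small, so the result concerns complexity and we do not propose the algorithm for practical use. Backbone interfaces usually return many responses. For them, Theorem 3.1 shows that a comparable guarantee would have to use the structure of the routing.

We leave open the best value of $\kappa$, the case of several budgets, and derandomization. We also do not know whether the budget excess can be removed when the benchmark is the optimum of (1). Section 3.1 shows that it cannot be removed when the benchmark is $V^*$.

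## APPENDIX

### Proof of Lemma 4.3

Equip $\mathbb C^N$ with the inner product $\langle y,h\rangle=\sum_i\bar y_ih_i/X_i$. At variances $X$, the density of $y$ is proportional to $e^{-\|y\|^2}$. Let $\Pi_z$ be the orthogonal projector onto $(\ker D(z))^\perp$. The Hermitian form $h\mapsto\|\Pi_zh\|^2$ has diagonal entries $\psi_i(X,z)$ in the canonical basis.

Let $\Omega$ be the set of $z$ at which $D(z)$ has maximal rank. It is open, its complement is null, and $\Pi_z$ is smooth on it. By Fubini's theorem, for almost every $g$ we have $z(y)=K(y)^{-1}g\in\Omega$ for almost every $y$. Fix such a $g$.

*A change of variables that fixes $z$.* Fix $h\in\mathbb C^N$, and put

$$n(z)=h-\Pi_zh,\qquad\mathcal T(y)=y+n(z(y)).$$

Since $K(n(z))z=D(z)n(z)=0$, we have $K(\mathcal Ty)z(y)=g$. Let $\mathcal U$ be the open set where $P(y)\ne0$, $z(y)\in\Omega$ and $P(\mathcal Ty)\ne0$. On $\mathcal U$ we have $z(\mathcal Ty)=z(y)$. Thus $y=\mathcal Ty-n(z(\mathcal Ty))$, and $\mathcal T$ is injective on $\mathcal U$.

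*Its Jacobian.* The differential of $z$ is $dz[k]=-K(y)^{-1}K(k)z$. Differentiating $K(n(z))z=0$ on $\Omega$ in a direction $v$ gives $K(dn[v])z=-K(n)v$. Hence

$$(dz\circ dn)[v]=K(y)^{-1}K(n)v.$$

This map is complex linear, although $dn$ is only real linear. By Sylvester's determinant identity,

$$\det\nolimits_{\mathbb R}(\mathrm{Id}+dn\circ dz)=\det\nolimits_{\mathbb R}(\mathrm{Id}+dz\circ dn)=\left|\frac{\det K(y+n)}{\det K(y)}\right|^2=\left|\frac{P(y+n)}{P(y)}\right|^4.$$

*Integration.* Put $\Psi(y)=\varphi(z(y))|P(y)|^{-\nu}$. Write $\mathbb E_X\Psi(y+h)$ as an integral in $y'=y+h$, restrict it to $\mathcal T(\mathcal U)$, and substitute $y'=\mathcal Ty$. Since $\mathcal Ty-h=y-\Pi_zh$,

$$\mathbb E_X\Psi(y+h)\ge\mathbb E_X\left[\Psi(y)\left|\frac{P(y+n)}{P(y)}\right|^{4-\nu}\big|e^{2\langle y,\Pi_zh\rangle}\big|\,e^{-\|\Pi_zh\|^2}\right].$$

The restriction to $\mathcal U$ could be dropped on the right because the integrand vanishes when $P(y+n)=0$.

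Replace $h$ by $\omega h$ with $|\omega|=1$, which replaces $n$ by $\omega n$. For fixed $y$, the function

$$\omega\longmapsto\left|\frac{P(y+\omega n)}{P(y)}\right|^{4-\nu}\big|e^{2\omega\langle y,\Pi_zh\rangle}\big|$$

is subharmonic on $\mathbb C$ and equals $1$ at $\omega=0$. Its mean on the unit circle is therefore at least $1$, and

$$\mathbb E_\omega\mathbb E_X\Psi(y+\omega h)\ge\mathbb E_X\big[\Psi(y)e^{-\|\Pi_zh\|^2}\big].$$

Finally, let $h$ have independent Gaussian coordinates of variances $u_i$. The left side becomes $\mathbb E_{X+u}\Psi$. On the right, $\mathbb E_he^{-\|\Pi_zh\|^2}$ is the inverse of the determinant of a positive definite matrix with diagonal entries $1+u_i\psi_i$. By Hadamard's inequality, it is at least $\prod_i(1+u_i\psi_i)^{-1}$. Averaging over $g$ completes the proof. $\square$

### Finite precision

Each sample uses polynomially many independent real random variables, namely the $U_i$ and the real and imaginary parts of Gaussians. Replace each by a rational variable whose distribution function is uniformly within $2^{-q}$ of the true one, and do the linear algebra exactly. The bounds (9), Lemma 3.2(b) and Lemma 4.2 hold for every sample with $P(y)\ne0$.

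The algorithms depend on the distributions only through the probabilities of two kinds of events:

- the level sets of $\psi_i$, which determine the bounded expectations that we estimate;
- the success events in Theorem 3.3(b) and Proposition 4.5, which bound $\sigma$ or compare the modulus of a polynomial with a multiple of $\prod_i(1+|y_i|)$.

Outside the algebraic null set where $P(y)=0$ or $z\notin\Omega$, the score $\psi_i$ is a rational function of polynomial degree. Indeed, it is the logarithmic derivative in $X_i$, at fixed $z$, of the sum of the principal minors of order $\operatorname{rank}D(z)$ of $D(z)\operatorname{diag}(X)D(z)^*$.

Each of the above events, and the null set, therefore meets every axis-parallel line in polynomially many intervals. Replacing the variables one at a time changes its probability by at most $2^{-q}$ times a polynomial in the input length. A polynomial value of $q$ makes these errors negligible, so the algorithms run in polynomial time in the bit model.
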